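# How to Test Convex Hypotheses without Randomization: Minimax up to Contamination of Seven Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag (2007) attains minimax error probabilities for hypotheses about bounded means with randomized tests. He removes the randomization at the price of doubling the error bounds. We show that a much smaller price suffices when hypotheses are convex.

Consider independent samples of any sizes from compact metric spaces, two closed convex hypotheses about their distributions, and error probabilities $\alpha,\beta<1/2$. Suppose that some randomized test attains these errors even when, on average, seven observations in total are replaced by draws from arbitrary distributions. Then a non-randomized test, which compares a sum of scores with a threshold, attains them for the original hypotheses. The number seven does not depend on the hypotheses, the errors, or the number and sizes of the samples. It cannot be replaced by less than $1/4$.

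For convex hypotheses about the means of independent samples from $[0,1]$, the test is linear and is found by a finite-dimensional convex program. If the means are bounded away from 0 and 1, one can enlarge the samples instead of the hypotheses. For fixed $\alpha$ and $\beta$, efficiency relative to the best randomized test is then $1-O(n^{-1/2})$, where $n$ is the smallest sample size.

The main tool is a two-sided inequality for sums of independent variables with ranges at most $w$. The quantiles of such a sum lie within $2w$ of the values obtained from its Chernoff bound by replacing $e^{-z^2/2}$ with the normal tail.

*Keywords:* exact, distribution-free, minimax test, non-randomized test, least favorable pair.

*JEL classification:* C12, C14, C44.

## 1 Introduction

We ask how much a statistician loses in finite samples by refusing to randomize. Tests are judged by their largest type I and type II errors.

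The question comes from Schlag (2007). For hypotheses about the means of variables in $[0,1]$, he replaces each observation by a coin toss with the same mean and then applies the best test for binary data. No test does better in the worst case. However, two people with the same data can now reach different conclusions. He therefore follows Gupta and Hande (1992) and reports the more likely decision, which at most doubles both errors. In his two-sample example this guarantee has an efficiency of 59%, and the loss does not vanish in large samples.

We first review what is available. For a single mean, Vlassis and Thomas (2026) proved that the non-randomized test of Gaffke (2005) is valid. Ming et al. (2026), Zhu and Duchi (2026) and Martinez-Taboada and Ramdas (2026) establish the efficiency of non-randomized procedures in an asymptotic sense. Orabona (2026) attains Schlag's bound exactly with a test that adapts to the variance, but that test randomizes. Gossner and Schlag (2013) give exact tests for regressions with bounded outcomes.

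For composite hypotheses about entire distributions, Huber (1965) and Huber and Strassen (1973) find least favorable pairs and exact minimax tests when the hypotheses are described by 2-alternating capacities. For general convex hypotheses there are the Hellinger bounds of Le Cam (1973) and Birgé (1983) and the tests of Goldenshluger et al. (2015). Their guarantees lose a constant factor in sample size.

Our main result, Proposition 2, covers any two closed convex hypotheses about independent samples from compact metric spaces, and any errors below $1/2$. Enlarge both hypotheses by allowing an expected number of seven observations to be contaminated. Whatever errors a randomized test attains for the enlarged hypotheses, a non-randomized additive test attains for the original ones. Thus the conclusion of Huber and Strassen holds for all such hypotheses, up to a contamination that does not grow with the sample.

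For the mean of one sample of size $N$, the enlargement moves each hypothesis by at most $7/N$. For convex hypotheses about means, the result covers both independent samples and matched pairs. Proposition 3 shows that some enlargement of this order is needed. Proposition 4 expresses the cost in terms of sample size, for means bounded away from 0 and 1.

The idea is as follows. Surround each hypothesis by a Kullback–Leibler neighborhood of radius $z^2/2$, where $z$ is the normal quantile of the desired error. If the two neighborhoods are a few observations apart, a separating hyperplane is a test. If they are not, a little contamination produces two distributions that no test can tell apart with these errors. Such neighborhoods go back to Hoeffding (1965), and the contamination is Huber's. What makes the argument work at every sample size is a new inequality, Proposition 1, which locates the quantiles of a bounded sum to within two observations.

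Inequalities of this form are known for binomial and some other parametric families (Alfers and Dinges, 1984, Zubkov and Serov, 2013, Harremoës, 2016). We borrow from that work the idea of differentiating a tail probability in the parameter. Zhu and Duchi (2026) differentiate along a family of likelihood ratios in a related way. For general bounded sums, Talagrand (1995), Bentkus (2004) and Fan et al. (2015) sharpen exponential bounds by multiplicative factors, and Austern and Mackey (2022) correct the normal approximation. We know of no earlier two-sided bound for all bounded independent sums in which the only error is a fixed shift.

Section 2 proves the inequality. Section 3 contains the main result. Section 4 applies it to means and revisits Schlag's example. Section 5 concludes.

## 2 Sums of Bounded Variables

Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Consider independent random variables $X_1,\dots,X_N$, each taking values in some interval of length at most $w>0$. Let
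$$S=\sum_i X_i,\qquad \kappa(\lambda)=\log Ee^{\lambda S},\qquad I(t)=\sup_\lambda\,\{\lambda t-\kappa(\lambda)\}.$$
For $z\ge0$ the set $\{t:I(t)\le z^2/2\}$ is a compact interval containing $ES$. We write it as $[\rho(-z),\rho(z)]$. Chernoff's bound states that $\Pr(S>\rho(z))\le e^{-z^2/2}$.

We use some standard facts. If $S$ is not constant and has essential bounds $\underline s<\overline s$, then $\kappa'$ maps $\mathbb R$ increasingly onto $(\underline s,\overline s)$. Moreover $I(\kappa'(\lambda))=\lambda\kappa'(\lambda)-\kappa(\lambda)$, and $I=\infty$ outside $[\underline s,\overline s]$. Since $I$ is convex, $\rho(\sqrt{2x})$ is concave and $\rho(-\sqrt{2x})$ is convex in $x$. Hence $\rho$ is continuous at every $z\ne0$. Finally, decreasing $\kappa$ pointwise shrinks the intervals $[\rho(-z),\rho(z)]$.

### 2.1 Quantiles

**Proposition 1** *(i) For every real $z$,*
$$\Pr(S>\rho(z)+2w)\le 1-\Phi(z),\qquad \Pr(S<\rho(z)-2w)\le\Phi(z).$$
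*(ii) For every $z\ge0$,*
$$\Pr\big(S>\rho(z)+\tfrac43w\big)\le 1-\Phi(z),\qquad \Pr\big(S<\rho(-z)-\tfrac43w\big)\le1-\Phi(z).$$

In words, $\rho(z)$ is the $\Phi(z)$-quantile of $S$ up to an error of $2w$. This holds however far out in the tail one looks and however small the variance is. Part (ii) improves the constant in the direction needed to construct tests.

**Proof.** In each part the second inequality is the first one applied to $-S$. We may assume that $S$ is not constant.

Fix $s\in(\underline s,\overline s)$. For part (i) let $c=w$. For part (ii) let $c=w/3$ and assume $s\ge ES$. Put $t=s+w+c$ and $r=\operatorname{sgn}(s-ES)\sqrt{2I(s)}$. We show that
$$\Pr(S>t)\le1-\Phi(r).\tag{1}$$
This suffices. If $\rho(z)=\overline s$ there is nothing to prove. Otherwise every $s\in(\rho(z),\overline s)$ has $r\ge z$, and we let $s$ decrease to $\rho(z)$. In proving (1) we may assume $t<\overline s$.

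*Step 1: the tail as a function of the tilt.* Let $Q_\lambda$ be the law with density $e^{\lambda S-\kappa(\lambda)}$. Under $Q_\lambda$ the $X_i$ remain independent. The function $F(\lambda)=Q_\lambda(S>t)$ tends to 0 at $-\infty$ and to 1 at $+\infty$, and
$$F'(\lambda)=\sum_i\operatorname{Cov}_{Q_\lambda}(X_i,1\{S>t\}).$$
Let $X_i'$ be an independent copy of $X_i$ and let $\kappa_i(\lambda)=\log Ee^{\lambda X_i}$. Write each covariance by exchanging $X_i$ with its copy, and then return to the original law. This gives
$$F'(\lambda)=e^{-\kappa(\lambda)}\sum_iE\Big[(X_i-X_i')\,1\{S-X_i+X_i'\le t<S\}\,e^{\lambda(S+X_i')-\kappa_i(\lambda)}\Big].$$
On the event in the indicator we have $X_i>X_i'$. The exponent has derivative $S+X_i'-\kappa_i'(\lambda)$ in $\lambda$. This is at least $t-w$, because $S>t$ and because $X_i'$ and $\kappa_i'(\lambda)$ lie in the same interval of length $w$. Hence $F'(\lambda)e^{\kappa(\lambda)-\lambda(t-w)}$ is nonnegative and nondecreasing. With $D(\lambda)=\kappa(\lambda)-\lambda s+I(s)$ this reads
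$$F'(\lambda)=\psi(\lambda)\,e^{c\lambda-D(\lambda)},\qquad\psi\ge0\text{ nondecreasing}.\tag{2}$$

*Step 2: a normal comparison function.* The function $D$ is strictly convex and tends to infinity in both directions. It attains its minimum 0 at the point $\hat\lambda$ where $\kappa'(\hat\lambda)=s$. The third central moment of each $X_i$ under $Q_\lambda$ is at most $w$ times its variance in absolute value, so
$$|D'''|\le wD''.\tag{3}$$
Let $u(\lambda)=\operatorname{sgn}(\lambda-\hat\lambda)\sqrt{2D(\lambda)}$, which is smooth with $u'>0$. Let $G=\Phi(u)$. Then $G$ is a distribution function with $G(0)=1-\Phi(r)$ and $G(\hat\lambda)=1/2$. By (2),
$$F'/G'=\sqrt{2\pi}\,\psi(\lambda)\,e^{c\lambda}/u'(\lambda).$$
For $\lambda\neq\hat\lambda$ we have
$$(\log u')'=\frac{J}{2DD'},\qquad\text{where } J=2DD''-D'^2.$$

Now $J(\hat\lambda)=0$, and (3) gives $|J'|=|2DD'''|\le w\,(2DD')'$. Integrating from $\hat\lambda$ yields $|(\log u')'|\le w$. So for $c=w$ the ratio $F'/G'$ is nondecreasing on $\mathbb R$. Since $F$ and $G$ vanish at $-\infty$, the ratio $F/G$ is nondecreasing too, and its limit at $+\infty$ is 1. Thus $F(0)\le G(0)$, which is (1) for part (i).

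*Step 3: the smaller shift.* Let $c=w/3$, so that $\hat\lambda\ge0$ by assumption. Put $L=J-\frac{2w}3DD'$. For $\lambda<\hat\lambda$ we have $D'<0$, and (3) gives
$$L'=2DD'''-\tfrac{2w}3(D'^2+DD'')\le\tfrac{2w}3J\le\tfrac{2w}3L.$$
So $Le^{-2w\lambda/3}$ is nonincreasing there. It vanishes at $\hat\lambda$, and hence $L\ge0$. Dividing by $2DD'<0$ shows that $(\log u')'\le w/3$ for $\lambda<\hat\lambda$. As in Step 2, $F/G$ is nondecreasing on $(-\infty,\hat\lambda]$. Therefore $F(0)\le2F(\hat\lambda)\,G(0)$.

It remains to show that $F(\hat\lambda)\le1/2$. Put $x=w(\lambda-\hat\lambda)$ and $\gamma=D''(\hat\lambda)/w^2$. By (3), $D\ge\gamma(e^x-1-x)$ for $x\le0$, and the reverse inequality holds for $x\ge0$. By (2) there is then a constant $C\ge0$ such that
$$F'(\lambda)\le C\exp\{(\gamma+\tfrac13)x-\gamma e^x\}\qquad\text{for }x\le0,$$
with the reverse inequality for $x\ge0$. The substitution $y=\gamma e^x$ turns the right side into a multiple of the gamma density with shape $\gamma+1/3$, and turns $x\le0$ into $y\le\gamma$. Chen and Rubin (1986) prove that the median of the gamma distribution with shape $k>0$ and unit scale exceeds $k-1/3$. Hence $F(\hat\lambda)\le1-F(\hat\lambda)$. ■

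We record a consequence of part (i). For $\alpha\in(0,1/2)$,
$$\Pr(S>t)\le\alpha\quad\text{implies}\quad t\ge\rho(z_\alpha)-2w.\tag{4}$$
Otherwise continuity gives some $z<z_\alpha$ with $t<\rho(z)-2w$, and then $\Pr(S>t)\ge1-\Phi(z)>\alpha$.

### 2.2 The Binomial Transformation

Proposition 1 shows that for a linear statistic the coin tosses can be skipped if the threshold is moved slightly.

**Corollary 1** *Let $Y_i\in[0,1]$ be independent, and let $B_i$ be independent Bernoulli variables with the same means. Let $S=\sum a_iY_i$, $S^b=\sum a_iB_i$, $w=\max|a_i|>0$ and $\sigma^2=\sum a_i^2/4$. Let $\alpha\in(0,1/2)$.*

*(i) If $\Pr(S^b>t)\le\alpha$ then $\Pr(S>t+\frac{10}3w)\le\alpha$.*

*(ii) $\Pr(S>ES+z_\alpha\sigma+\frac43w)\le\alpha$.*

**Proof.** Let $\kappa^b$ and $\rho^b$ refer to $S^b$. Convexity of the exponential function and the lemma of Hoeffding (1963) give $\kappa(\lambda)\le\kappa^b(\lambda)\le\lambda ES+\lambda^2\sigma^2/2$. Hence $\rho(z_\alpha)\le\rho^b(z_\alpha)\le ES+z_\alpha\sigma$. Apply Proposition 1(ii) to $S$, and for part (i) apply (4) to $S^b$. ■

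## 3 Convex Hypotheses

There are $K$ independent samples. Sample $k$ consists of $N_k\ge1$ independent draws $Y_{k1},\dots,Y_{kN_k}$ from a distribution $P_k$ on a compact metric space $\mathcal Y_k$. Choosing $N_k=1$ for all $k$ allows each observation to have its own distribution. Let $\mathcal M$ be the set of all tuples $P=(P_1,\dots,P_K)$, with the topology of weak convergence. The hypotheses $\mathcal P_0$ and $\mathcal P_1$ are subsets of $\mathcal M$.

A *test* assigns a rejection probability to each data set. It *attains* $(\alpha,\beta)$ if it rejects with probability at most $\alpha$ under each element of $\mathcal P_0$ and at least $1-\beta$ under each element of $\mathcal P_1$. Given bounded measurable scores $g=(g_1,\dots,g_K)$, write
$$S_g=\sum_k\sum_{i\le N_k}g_k(Y_{ki}),\qquad Mg=\sum_kN_k\int g_k\,dM_k\quad(M\in\mathcal M).$$
A test is *additive* if it rejects exactly when $S_g>t$, for some $g$ and $t$. An additive test is non-randomized and ignores the order of the observations within each sample.

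For $\mathcal P\subseteq\mathcal M$ and $c\ge0$, let $\mathcal P^c$ be the set of all tuples
$$\big((1-\eta_k)P_k+\eta_kA_k\big)_{k=1}^K\quad\text{with } P\in\mathcal P,\ A\in\mathcal M,\ \eta\in[0,1]^K,\ \sum_kN_k\eta_k\le c.$$
So the expected number of contaminated observations, counted over all samples, is at most $c$.

### 3.1 Minimax Tests

We extend Kullback–Leibler divergence and total variation distance to tuples by
$$\mathrm{KL}(M\|P)=\sum_kN_k\,\mathrm{KL}(M_k\|P_k),\qquad\|M-M'\|=\sum_kN_k\sup_E|M_k(E)-M_k'(E)|.$$
Given $\alpha$ and $\beta$, define
$$U_0=\{M:\mathrm{KL}(M\|P)\le z_\alpha^2/2\text{ for some }P\in\mathcal P_0\},$$
$$U_1=\{M:\mathrm{KL}(M\|Q)\le z_\beta^2/2\text{ for some }Q\in\mathcal P_1\},$$
$$\Delta=\inf\{\|M-M'\|:M\in U_0,\ M'\in U_1\}.$$
Divergence is jointly convex and lower semicontinuous, and $\mathcal M$ is compact. So if the hypotheses are nonempty, closed and convex, then $U_0$ and $U_1$ are compact and convex. The infimum is then attained, since $\|\cdot\|$ is lower semicontinuous.

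We can now state the main result.

**Proposition 2** *Let $\mathcal P_0$ and $\mathcal P_1$ be nonempty, closed and convex, and let $\alpha,\beta\in(0,1/2)$.*

*(i) If $\Delta>8/3$, then an additive test with continuous scores in $[0,1]$ attains $(\alpha,\beta)$ for $\mathcal P_0$ against $\mathcal P_1$.*

*(ii) If $\Delta\le8/3$, then there are $\tilde P\in\mathcal P_0^7$ and $\tilde Q\in\mathcal P_1^7$ such that no test attains $(\alpha,\beta)$ for $\tilde P$ against $\tilde Q$.*

*(iii) If some test attains $(\alpha,\beta)$ for $\mathcal P_0^7$ against $\mathcal P_1^7$, then an additive test attains $(\alpha,\beta)$ for $\mathcal P_0$ against $\mathcal P_1$.*

Part (iii) follows at once from (i) and (ii). The first two parts say more than (iii) does. The competing test may randomize, and it may also be told which two distributions it faces. Up to seven contaminated observations, neither privilege is of any use.

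### 3.2 Proof

We need three lemmas. Write $\rho_P$ for the function $\rho$ of the sum $S_g$ under $P$. The first lemma is a standard duality.

**Lemma 1** *For $z\ge0$, the supremum and infimum of $Mg$ over $\{M:\mathrm{KL}(M\|P)\le z^2/2\}$ are $\rho_P(z)$ and $\rho_P(-z)$.*

**Proof.** By Jensen's inequality, $\lambda Mg-\kappa(\lambda)\le\mathrm{KL}(M\|P)$ for all $\lambda$. So $I(Mg)\le\mathrm{KL}(M\|P)$. Conversely, each $t$ strictly between the essential bounds of $S_g$ equals $Mg$ for some tilt $dM_k\propto e^{\lambda g_k}dP_k$, and this tilt has $\mathrm{KL}(M\|P)=I(t)$. If $S_g$ is constant, take $M=P$. ■

The second lemma is a necessary condition for telling two distributions apart.

**Lemma 2** *Let $dQ_k=e^{\ell_k}dP_k$, where each $\ell_k$ takes values in an interval of length at most $w>0$. Let $\alpha,\beta\in(0,1/2)$. If some test attains $(\alpha,\beta)$ for $P$ against $Q$, then the sum $S_\ell$ satisfies*
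$$\rho_P(z_\alpha)\le\rho_Q(-z_\beta)+4w.$$

**Proof.** Otherwise choose $t$ with $\rho_Q(-z_\beta)+2w<t<\rho_P(z_\alpha)-2w$. By (4), applied to $S_\ell$ under $P$ and to $-S_\ell$ under $Q$, we have $P(S_\ell>t)>\alpha$ and $Q(S_\ell<t)>\beta$. The sum $S_\ell$ is the log likelihood ratio. So rejecting when $S_\ell>t$ minimizes $e^t$ times the type I error plus the type II error. This minimum exceeds $e^t\alpha+\beta$, a contradiction. ■

The third lemma is the construction of Huber (1965), indexed by the range of the clipped log likelihood ratio.

**Lemma 3** *Let $P$ and $Q$ be two distributions on the same space. There is a continuous function $\eta:[0,\infty)\to[0,1)$, tending to 0 at infinity, with the following property. For each $w\ge0$ there are distributions $A$ and $B$, a number $l$, and a function $\ell$ with values in $[l,l+w]$ such that, with $\eta=\eta(w)$,*
$$\tilde P=(1-\eta)P+\eta A\quad\text{and}\quad\tilde Q=(1-\eta)Q+\eta B$$
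*satisfy $d\tilde Q=e^\ell d\tilde P$. If $\eta>0$, then $\ell=l+w$ almost surely under $A$ and $\ell=l$ almost surely under $B$. If $w=0$, then $\tilde P=\tilde Q$.*

**Proof.** Let $p$ and $q=1-p$ be the densities with respect to $P+Q$. Integrating with respect to $P+Q$, define
$$\phi(x)=\int(e^xp-q)_+,\qquad\chi(x)=\int(e^{-x}q-p)_+.$$
Both functions are continuous, $\phi$ is nondecreasing, $\chi$ is nonincreasing, and $\phi(0)=\chi(0)$. So there is $l\in[-w,0]$ with $\phi(l)=\chi(l+w)$. The common value is
$$\gamma(w)=\max_{x\in[-w,0]}\min\{\phi(x),\chi(x+w)\},$$
which is continuous in $w$. Since $\phi(x)\le e^x$ and $\chi(x)\le e^{-x}$, we have $\gamma(w)\le e^{-w/2}$.

Put $\eta=\gamma/(1+\gamma)$. If $\gamma>0$, let $A$ and $B$ have densities $(e^{-l-w}q-p)_+/\gamma$ and $(e^lp-q)_+/\gamma$. If $\gamma=0$, choose them arbitrarily. Then $\tilde P$ and $\tilde Q$ have densities
$$\frac{\max\{p,\,e^{-l-w}q\}}{1+\gamma}\qquad\text{and}\qquad\frac{\max\{q,\,e^lp\}}{1+\gamma}.$$
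All claims follow by taking $\ell$ to be $\log(q/p)$ clipped to $[l,l+w]$. ■

**Proof of Proposition 2.** (i) The distance $\|M-M'\|$ is the supremum of $M'g-Mg$ over continuous scores with values in $[0,1]$. This expression is bilinear and separately continuous, the set of scores is convex, and $U_0\times U_1$ is compact and convex. The minimax theorem of Sion (1958) therefore lets us exchange the supremum with the minimum over $U_0\times U_1$. We obtain scores $g$ with
$$\min_{M'\in U_1}M'g-\max_{M\in U_0}Mg>\tfrac83 .$$
Let $t=\max_{M\in U_0}Mg+4/3$ and reject when $S_g>t$. By Lemma 1,
$$\rho_P(z_\alpha)+\tfrac43\le t<\rho_Q(-z_\beta)-\tfrac43\qquad\text{for all }P\in\mathcal P_0,\ Q\in\mathcal P_1.\tag{5}$$
Proposition 1(ii) with $w=1$ now gives $P(S_g>t)\le\alpha$ and $Q(S_g\le t)\le\beta$.

(ii) Choose $P\in\mathcal P_0$, $Q\in\mathcal P_1$ and $M,M'\in\mathcal M$ with
$$\mathrm{KL}(M\|P)\le z_\alpha^2/2,\qquad\mathrm{KL}(M'\|Q)\le z_\beta^2/2,\qquad\|M-M'\|\le8/3.$$
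Apply Lemma 3 to each pair $(P_k,Q_k)$, using the same $w$ for all $k$.

If $\sum_kN_k\eta_k(0)\le7$, take $w=0$. Then $\tilde P=\tilde Q$, so the two errors of any test add up to $1>\alpha+\beta$.

Otherwise continuity gives some $w>0$ with $\sum_kN_k\eta_k(w)=7$. Then $\tilde P\in\mathcal P_0^7$ and $\tilde Q\in\mathcal P_1^7$. Contaminate $M$ and $M'$ in the same way as $P$ and $Q$:
$$\tilde M_k=(1-\eta_k)M_k+\eta_kA_k,\qquad\tilde M_k'=(1-\eta_k)M_k'+\eta_kB_k.$$
By convexity, $\mathrm{KL}(\tilde M\|\tilde P)\le z_\alpha^2/2$ and $\mathrm{KL}(\tilde M'\|\tilde Q)\le z_\beta^2/2$. Lemma 1, applied to the scores $\ell$, gives
$$\begin{aligned}\rho_{\tilde P}(z_\alpha)-\rho_{\tilde Q}(-z_\beta)&\ge\tilde M\ell-\tilde M'\ell\\&=\sum_kN_k\Big[(1-\eta_k)\int\ell_k\,d(M_k-M_k')+\eta_kw\Big]\\&\ge-\tfrac83w+7w>4w.\end{aligned}$$
By Lemma 2, no test attains $(\alpha,\beta)$ for $\tilde P$ against $\tilde Q$. ■

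## 4 Concern for Mean

Now let $\mathcal Y_k=[0,1]^{d_k}$, and let $\mu=(\mu_1,\dots,\mu_K)$ collect the mean vectors of the samples. Matched pairs correspond to $K=1$ and $d_1=2$. Independent scalar samples correspond to $d_k=1$ for all $k$.

The hypotheses are $\mu\in\Omega_0$ and $\mu\in\Omega_1$, where both sets are nonempty, compact and convex. Nothing else is assumed about the distributions. Let $\Omega_j^c$ be the set of mean vectors $\nu$ with $\sum_kN_k\|\nu_k-\mu_k\|_\infty\le c$ for some $\mu\in\Omega_j$.

For scalar samples let $\Delta^b$ be the value of $\Delta$ when each $\mathcal Y_k$ is replaced by $\{0,1\}$. Writing $\mathrm{kl}$ for the divergence between Bernoulli distributions, $\Delta^b$ is the minimum of $\sum_kN_k|m_k-m_k'|$ subject to
$$\sum_kN_k\,\mathrm{kl}(m_k,p_k)\le\frac{z_\alpha^2}2,\qquad\sum_kN_k\,\mathrm{kl}(m_k',q_k)\le\frac{z_\beta^2}2,\qquad p\in\Omega_0,\quad q\in\Omega_1.\tag{6}$$
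This is a convex program in $4K$ variables. We call an additive test *linear* if its scores are affine, so that it compares a linear combination of the sample averages with a threshold.

### 4.1 Non-Randomized Tests

**Corollary 2** *Let $\alpha,\beta\in(0,1/2)$.*

*(i) For scalar samples, if $\Delta^b>8/3$ then a linear test attains $(\alpha,\beta)$ for $\Omega_0$ against $\Omega_1$.*

*(ii) Suppose that some test attains $(\alpha,\beta)$ for $\Omega_0^7$ against $\Omega_1^7$ among binary valued distributions. Then an additive test attains $(\alpha,\beta)$ for $\Omega_0$ against $\Omega_1$ among all distributions. For scalar samples it can be chosen linear.*

**Proof.** (i) Take the scores and threshold from the proof of Proposition 2(i) on $\{0,1\}$. Extend each score affinely to $[0,1]$, where its values remain in $[0,1]$. Replacing Bernoulli distributions by any others with the same means can only decrease $\kappa$. So (5) continues to hold, and Proposition 1(ii) applies.

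(ii) Following Schlag (2007), replace each component $y$ of each observation by an independent coin toss with mean $y$, and then apply the given test. The resulting test attains $(\alpha,\beta)$ for all distributions with means in $\Omega_0^7$ and $\Omega_1^7$. Contamination with weight $\eta_k$ moves $\mu_k$ by at most $\eta_k$ in the maximum norm. So Proposition 2(iii) applies. For scalar samples, Proposition 2(ii) on $\{0,1\}$ shows that $\Delta^b>8/3$, and we use part (i). ■

For instance, let $\theta=\sum_kc_k\mu_k$ for scalar samples and let $h=\max_k|c_k|/N_k$. Any errors below $1/2$ that a randomized test attains for $\theta\le\theta_0+7h$ against $\theta\ge\theta_1-7h$ are attained by a linear test for $\theta\le\theta_0$ against $\theta\ge\theta_1$.

Some enlargement is necessary, even if one allows all non-randomized tests.

**Proposition 3** *Consider one scalar sample of any size $N$. Let $\mu_1\in(0,1]$ and $\mu_0=2^{-1/N}\mu_1$, and let $\Omega_0=[0,\mu_0]$ and $\Omega_1=[\mu_1,1]$. No non-randomized test has both errors below $1/2$. Yet for $c<\mu_1/4$ a randomized test has both errors below $1/2$ for $\Omega_0^c$ against $\Omega_1^c$.*

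Taking $\mu_1=1$ shows that 7 cannot be replaced by a number below $1/4$ in Proposition 2(iii) or in Corollary 2(ii).

**Proof.** The point mass at $\mu_1$ belongs to the alternative. So a non-randomized test with type II error below 1 must reject when all observations equal $\mu_1$. Under the distribution on $\{0,\mu_1\}$ with mean $\mu_0$, this data set has probability $1/2$.

On the other hand $\mu_1-\mu_0\ge\mu_1/(2N)$, so there is a gap between $\Omega_0^c$ and $\Omega_1^c$. Let $m$ be its midpoint and let $\bar Y$ be the sample average. Rejecting with probability $(1+\bar Y-m)/2$ gives both errors below $1/2$. ■

### 4.2 Efficiency

Schlag compares tests by the sample sizes they need for the same hypotheses and the same errors. The next result bounds this ratio uniformly over convex hypotheses and over the number of samples.

**Proposition 4** *Consider scalar samples with $\Omega_0,\Omega_1\subseteq[\varepsilon,1-\varepsilon]^K$, and let $\alpha,\beta\in(0,1/2)$. Let $n=\min_kN_k$ and assume that*
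$$\tau^2=n\varepsilon(1-\varepsilon)-4>0\qquad\text{and}\qquad\xi=1-\frac{14}{(z_\alpha+z_\beta)\,\tau}>0,$$
*where $\tau>0$. If some test attains $(\alpha,\beta)$ with sample sizes $N_k$, then a linear test attains $(\alpha,\beta)$ with any sample sizes $N_k'\ge N_k/\xi$.*

So for fixed $\varepsilon$, $\alpha$ and $\beta$, relative efficiency is at least $\xi=1-O(n^{-1/2})$.

**Proof.** By Corollary 2(i) it is enough to rule out $\Delta^b\le8/3$ for the sizes $N_k'$. Suppose that this inequality holds, and let $p,q,m,m'$ solve (6) for those sizes. Since $\alpha+\beta<1$, we have $p\ne q$. Put
$$a_k=\log\frac{q_k(1-p_k)}{p_k(1-q_k)},$$
and choose $j$ with $|a_j|=\max_k|a_k|=:w$.

Consider $S=\sum_k\sum_{i\le N_k}a_kY_{ki}$ for Bernoulli data of the original sizes. It differs from the log likelihood ratio by a constant, so Lemma 2 gives
$$\rho_p(z_\alpha)\le\rho_q(-z_\beta)+4w.\tag{7}$$
Since $N_k\le\xi N_k'$, Lemma 1 applied to $m$ and $m'$ gives $\rho_p(\sqrt\xi z_\alpha)\ge\rho_q(-\sqrt\xi z_\beta)-8w/3$. Therefore
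$$\big[\rho_p(z_\alpha)-\rho_p(\sqrt\xi z_\alpha)\big]+\big[\rho_q(-\sqrt\xi z_\beta)-\rho_q(-z_\beta)\big]\le\tfrac{20}3w.\tag{8}$$

We bound the first bracket from below, with $\kappa$ and $I$ referring to $p$. By (7), $\rho_p(z_\alpha)\le E_qS+4w$. This is less than the maximum of $S$, because $N_j\varepsilon>4$. Hence $\rho_p(z_\alpha)=\kappa'(\lambda_0)$ for some $\lambda_0>0$, and $I(\rho_p(z_\alpha))=z_\alpha^2/2$.

Tilting by $\lambda$ adds $\lambda a_k$ to the log odds in sample $k$, and $\lambda=1$ gives $q$. For $0\le\lambda\le1$, the tilted mean of sample $j$ lies between $p_j$ and $q_j$. For $1\le\lambda\le\lambda_0$, each tilted mean has moved beyond $q_k$ in the direction of $a_k$, while $\kappa'(\lambda)\le E_qS+4w$. So the tilted mean of sample $j$ is within $4/N_j$ of $q_j$. In both cases
$$\kappa''(\lambda)\ge w^2\big(N_j\varepsilon(1-\varepsilon)-4\big)\ge w^2\tau^2.$$
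From $z_\alpha^2/2=\int_0^{\lambda_0}\lambda\kappa''(\lambda)\,d\lambda$ we conclude that $\lambda_0\le z_\alpha/(w\tau)$.

The convex function $I$ has slope $\lambda_0$ at $\rho_p(z_\alpha)$. So the first bracket is at least
$$\frac{(1-\xi)z_\alpha^2}{2\lambda_0}\ge\frac{(1-\xi)z_\alpha w\tau}2.$$
Exchanging $p$ and $q$ shows that the second bracket is at least $(1-\xi)z_\beta w\tau/2$. The two bounds add up to $7w$, which contradicts (8). ■

### 4.3 An Example

Schlag compares an index of shareholder protection in 21 common law and 51 civil law countries. Consider two scalar samples with $N_1\le N_2$ and the null hypothesis $\mu_1\le\mu_2$, with no restriction on the means. Let $\sigma^2=(1/N_1+1/N_2)/4$. By Corollary 1(ii), the test that rejects when
$$\bar Y_1-\bar Y_2>z_\alpha\sigma+\frac4{3N_1}$$
has level $\alpha$. Its type II error is at most $\beta$ whenever
$$\mu_1-\mu_2>(z_\alpha+z_\beta)\,\sigma+\frac8{3N_1}.\tag{9}$$

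The first term in (9) cannot be improved. To see this, compare Bernoulli data with means $(\frac12,\frac12)$ and with means
$$\Big(\frac12+\frac{dN_2}{N_1+N_2},\ \frac12-\frac{dN_1}{N_1+N_2}\Big).$$
When $d/\sigma$ is fixed and $N_1\to\infty$, the log likelihood ratio is asymptotically normal with variance $d^2/\sigma^2$. So any test that attains $(\alpha,\beta)$ against $\mu_1-\mu_2\ge d$ needs $d\ge(1-o(1))(z_\alpha+z_\beta)\sigma$.

The guarantee by doubling starts from errors $(\alpha/2,\beta/2)$. Its limiting efficiency is therefore at most $(z_\alpha+z_\beta)^2/(z_{\alpha/2}+z_{\beta/2})^2$. For $\alpha=0.05$ and $\beta=0.2$ this is about $0.59$, while the limiting efficiency of (9) is 1.

**Table 1:** Difference in means that guarantees $\alpha=0.05$ and $\beta=0.2$

| $(N_1,N_2)$ | Randomized | Doubling | Hoeffding's bound | Bound (9) |
|---|---|---|---|---|
| (21, 51) | 0.32 | 0.41 | 0.55 | 0.45 |
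| (210, 510) | ≈ 0.102 | ≈ 0.133 | 0.174 | 0.115 |

The first three entries in the top row are those reported by Schlag. The entries marked ≈ are normal approximations. For samples as small as his, our constants do not improve on the guarantee by doubling. The advantage appears in larger samples, because our correction is of order $1/N_1$ while the cost of doubling is of order $1/\sqrt{N_1}$.

## 5 Conclusion

For closed convex hypotheses about independent samples from compact spaces, and for errors below $1/2$, randomization is worth no more than the contamination of seven observations. A sum of scores is enough, and for means of scalar samples a linear statistic is enough.

Three limitations remain. The best constant lies between $1/4$ and 7, and we have not determined it. Our tests are designed for the worst case and, unlike the single-sample procedures cited in the introduction, do not adapt to a small variance. Finally, convexity is used in the construction. Two-sided tests can be assembled from one-sided ones, but we claim no optimality for them. Hypotheses that bound a variance from above are not convex and are not covered.
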